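# AVERAGING ALGORITHMS WITH PRESCRIBED WEIGHTS FAIL FOR A LIPSCHITZ DEMICONTRACTIVE MAPPING ON EVERY NON-LOCALLY COMPACT CLOSED CONVEX SET IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for demicontractive mappings usually assume demiclosedness at zero. We show that no averaging algorithm with prescribed weights allows this assumption simply to be dropped. On every closed convex subset of a Hilbert space that is not locally compact, we construct one quasinonexpansive self-mapping, with Lipschitz constant arbitrarily close to 1, that defeats all such algorithms. Every algorithm built from the starting point, values of the mapping and prescribed convex combinations fails, from some starting point, to converge even weakly to a fixed point. The algorithm may use unlimited memory and implicit steps, and may be designed for the mapping. This characterizes local compactness among closed convex subsets of Hilbert spaces. By contrast, weights computed from distances between iterates give strong convergence for continuous demicontractive mappings in every Hadamard space.

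*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Keywords:* Demicontractive mapping, demiclosedness, mean value iteration, proximal point algorithm, Hadamard space, local compactness.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space. Consider proper convex lower semicontinuous functions $g_1,\dots,g_l$ on $C$ and demicontractive mappings $T_1,\dots,T_m:C\to C$. Many algorithms have been proposed for finding a point of

$$\Gamma=\bigcap_{j=1}^l\operatorname{argmin} g_j\ \cap\ \bigcap_{i=1}^m Fix(T_i). \tag{1.1}$$

Most of them descend from the mean value method of Mann [12] of 1953, which averages earlier points with weights read from a fixed matrix. In 1977, Hicks and Kubicek [9] and Măruşter [13] treated demicontractive mappings in Hilbert spaces. Their weak convergence theorems assume demiclosedness at zero. Hypotheses of this kind also appear in results on Halpern iterations [1] and on iterations that use the whole past orbit [6].

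In 2020, Tang, Zhu, Chang, Liu and Li [15] studied the algorithm

$$\begin{cases}u_n=J_l\circ\cdots\circ J_1x_n,\\ y_n=\beta_{n,0}u_n\oplus\bigoplus_i\beta_{n,i}G_iu_n,\\ x_{n+1}=(1-\alpha_n)u_n\oplus\alpha_nKy_n,\end{cases}\tag{1.2}$$

where $J_j$ is a resolvent of $g_j$, and $G_i$, $K$ are relaxations of demicontractive mappings. They obtained $\Delta$-convergence under demiclosedness, and strong convergence under an additional compactness or error bound condition.

Demiclosedness is automatic for nonexpansive mappings, but not for demicontractive ones. So it is natural to ask whether some better arrangement of steps and weights makes it unnecessary, at least for Lipschitz mappings.

Two classical counterexamples suggest that it might, since each is overcome by a change of algorithm. Genel and Lindenstrauss [8] showed that Mann's iteration need not converge strongly for a nonexpansive mapping, but Halpern's does [16]. Chidume and Mutangadura [5] showed that Mann's iteration can fail for a Lipschitz pseudocontraction on a compact set, where Ishikawa's succeeds.

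The closest earlier work is that of Bauschke, Chen and Wang [3]. They removed demiclosedness in Hilbert spaces by projecting onto shrinking intersections of half-spaces, a device also found in [14], and they exhibited a quasinonexpansive mapping that is not demiclosed. Their method has no prescribed weights. Versions of the shrinking projection method in geodesic spaces assume that half-spaces are convex (see [10]).

The purpose of this paper is to answer the question negatively for all averaging algorithms with prescribed weights at once. Theorem 3.1 gives a single $(1+\varepsilon)$-Lipschitz quasinonexpansive mapping for which each such algorithm fails from some starting point. It exists on every closed convex subset of a Hilbert space that is not locally compact. By [16], the constant $1+\varepsilon$ cannot be replaced by $1$.

As a consequence we obtain a characterization of local compactness (Theorem 3.2). It is an analogue for iterations of the theorem of Lin and Sternfeld [11] on the Lipschitz fixed point property. Random weights do not help either (Theorem 3.3). Negative weights, which are unavailable in a general Hadamard space, are treated only in the inertial case of Remark 3.5.

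In Section 4 we check that the obstruction lies in prescribing the weights. With weights computed during the run, the same operations solve (1.1) in every Hadamard space, provided the $T_i$ are continuous and $\Gamma\ne\emptyset$.

## 2. Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ in which

$$d^2((1-t)x\oplus ty,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,p\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$.

The *asymptotic center* of a bounded sequence $\{x_n\}$ is the unique minimizer of $\limsup_n d(\cdot,x_n)$. The sequence *$\Delta$-converges* to $x$ if $x$ is the asymptotic center of all its subsequences. Closed convex subsets of real Hilbert spaces are Hadamard spaces, and there $\Delta$-convergence is weak convergence.

A mapping $T$ is *$\rho$-demicontractive*, where $0\le\rho<1$, if $Fix(T)\ne\emptyset$ and

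$$d^2(Tx,p)\le d^2(x,p)+\rho\,d^2(x,Tx)\quad\text{for all }x\text{ and all }p\in Fix(T).$$

It is *quasinonexpansive* if this holds with $\rho=0$. By (2.1), a $\rho$-demicontractive mapping satisfies

$$d^2((1-t)x\oplus tTx,p)\le d^2(x,p)-t(1-\rho-t)d^2(x,Tx).\tag{2.2}$$

We call $T$ *demiclosed at zero* if every $\Delta$-limit of a sequence with $d(x_n,Tx_n)\to0$ is a fixed point.

**Lemma 2.1.** ([2]; see also [15, Lemma 2.5]) *In a Hadamard space, the metric projection onto a nonempty closed convex set is nonexpansive. A resolvent $J$ of a proper convex lower semicontinuous function $g$ is nonexpansive, $Fix(J)=\operatorname{argmin} g$, and*

$$d^2(Jx,p)\le d^2(x,p)-d^2(x,Jx),\qquad p\in Fix(J).$$

Next we define the algorithms to be considered. Let $C$ be a convex subset of a Hilbert space, $T:C\to C$ and $u\in C$.

**Definition 2.2.** A *system* is a pair $(A,a)$, where $A$ is a finite nonnegative square matrix with row sums at most $1$ and spectral radius less than $1$, and $a$ is a nonnegative row vector of the same size with sum at most $1$. Put $r=(I-A)\mathbf 1$. A point $x$ is an *output* of the system from $u$ if there are $y_i\in C$ with

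$$y_i=r_iu+\sum_{i'}A_{ii'}Ty_{i'},\qquad x=\Big(1-\sum_ia_i\Big)u+\sum_ia_iTy_i.\tag{2.3}$$

A *prescribed scheme* is an arbitrary sequence of systems, chosen independently of $u$. It *generates* $\{x_n\}$ from $u$ if each $x_n$ is an output of the $n$-th system.

Any point obtained from $u$ by finitely many convex combinations and applications of $T$ has the form (2.3), with $A$ strictly lower triangular: list the arguments of $T$ in order of evaluation. Thus the definition includes:

- Mann's method with any averaging matrix;
- the Ishikawa iteration and its multistep variants, even with a growing number of inner steps;
- Halpern iterations anchored at $u$;
- ergodic means and scheduled restarts.

It also includes implicit rules such as $x_n=t_nu+(1-t_n)Tx_n$ with $0<t_n\le1$.

To a system we attach the nonnegative numbers

$$w_i=\big(a(I-A)^{-1}\big)_i,\qquad \pi_i(s)=(A^sr)_i,\qquad f_i(t)=\sum_{s\ge0}\pi_i(s)(1-t)^s\quad(0<t<1).$$

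Each $\pi_i$ is a probability distribution on $\{0,1,\dots\}$ with finite mean. Each $f_i$ is positive and nonincreasing. Moreover,

$$\sum_iw_i\pi_i(s)=aA^s\mathbf 1\le1,\qquad\text{and hence}\qquad\sum_iw_if_i(t)\le\frac1t.\tag{2.4}$$

For $1>t_0\ge t_1\ge t_2\ge t_3>0$ put

$$E(t_0,t_1,t_2,t_3)=\sum_iw_if_i(t_0)\,\frac{f_i(t_2)-f_i(t_1)}{f_i(t_3)}.$$

This number is nonnegative and does not increase when $t_3$ decreases. We write $E_n$ for this function of the $n$-th system of a scheme. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 2.3.** *Let a prescribed scheme, $t_0\in(0,1)$ and $\delta>0$ be given. There is $t^*=t^*(t_0,\delta)\in(0,t_0)$ such that, whenever $t^*\ge t_1\ge t_2>0$,*

$$\lim_{\mathcal U}E_n(t_0,t_1,t_2,t_3)<\delta\quad\text{for all sufficiently small }t_3>0.$$

*Proof.* For $0<t'\le t\le t_0$ let

$$F(t,t')=\lim_{\mathcal U}\sum_iw_if_i(t_0)\frac{f_i(t)}{f_i(t')},$$

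where the sum refers to the $n$-th system. By (2.4), $0\le F(t,t')\le1/t_0$. As $t'\downarrow0$, $F(t,t')$ decreases to a limit $F(t)$. As $t\downarrow0$, $F(t)$ increases to a finite limit $F^*$. Choose $t^*$ with $F^*-F(t^*)<\delta$. Then, as $t_3\downarrow0$,

$$\lim_{\mathcal U}E_n=F(t_2,t_3)-F(t_1,t_3)\longrightarrow F(t_2)-F(t_1)<\delta.\qquad\square$$

Let $S=\{\nu\in\ell^2:\nu_k\ge0,\ \sum_k\nu_k\le1\}$. We use the same symbol for any countably infinite index set, and denote the unit vectors by $e_k$.

**Lemma 2.4.** *A closed convex subset $C$ of a Hilbert space that is not locally compact contains an affinely isometric copy of $cS$ for some $c>0$.*

*Proof.* After a translation we may assume that $0\in C$ and that $C$ contains a weakly null sequence $\{p_k\}$ with $\|p_k\|\ge2b>0$. Pass to a subsequence, inductively, so that the orthogonal projection of $p_k$ onto the span of its predecessors has norm at most $b$ and equals $\sum_{i<k}b_{ki}p_i$ with $|b_{ki}|\le2^{-i}$.

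The vectors $v_k=p_k-\sum_{i<k}b_{ki}p_i$ are orthogonal, and $\|v_k\|\ge b$. Put $p=\frac13\sum_i2^{-i}p_i$. Both $p$ and $p+v_k/3$ are combinations of the $p_i$ with nonnegative coefficients of sum at most $1$, so they lie in $C$. Hence $p+\frac b3\sum_k\nu_kv_k/\|v_k\|\in C$ for every $\nu\in S$. $\square$

**Lemma 2.5.** *There is a weakly null sequence of nonnegative vectors $\gamma_k\in\ell^2$, $k\ge1$, such that:*

(i) *$1\le\|\gamma_k\|\le\sqrt2$ and $\|\gamma_k\|_{\ell^1}\le9$;*

(ii) *the map $\Phi(\nu)=\sum_k\nu_k\gamma_k$ satisfies $|\nu_k|\le k\|\Phi(\nu)\|$ for all $\nu\in\ell^1$;*

(iii) *$\langle\gamma_{k+1},\gamma_l\rangle\le5\langle\gamma_k,\gamma_l\rangle$ for all $k,l$;*

(iv) *the numbers $c_{kl}=\max\{\langle\gamma_{k+1}-\gamma_k,\gamma_l\rangle,0\}$ satisfy*

$$c_{kl}\le4,\qquad\sum_kc_{kl}\le100\ \text{ for every }l,\qquad\sum_{|k-l|\le1}c_{kl}\le100.$$

*Proof.* For $i\ge0$ let $a_k(i)=\min\{k2^{-i},2^i/k\}$. Then $\|a_k\|_{\ell^1}\le4$, $\|a_k\|\ge1/2$, and $\sum_ka_k(i)/k\le2$ for each $i$. Put

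$$b_k=a_k/\|a_k\|,\qquad\gamma_k=(b_k,e_k/k)\in\ell^2\oplus\ell^2.$$

Properties (i) and (ii) are immediate. The sequence is bounded and tends to zero coordinatewise, so it is weakly null.

The ratios $a_{k+1}(i)/a_k(i)$ lie between $k/(k+1)$ and $(k+1)/k$. Therefore, coordinatewise,

$$b_k/4\le b_{k+1}\le4b_k,\qquad|b_{k+1}-b_k|\le3b_k/k.$$

This gives (iii) for $l\ne k+1$. For $l=k+1$, use $\|\gamma_{k+1}\|^2\le5/4$ and $\langle b_k,b_{k+1}\rangle\ge1/4$.

The first bound in (iv) follows from (i). Since $\sum_kb_k(i)/k\le4$, we have $\sum_kc_{kl}\le12\|b_l\|_{\ell^1}+1\le97$. Finally, the $b_k$ are unit vectors, so $\langle b_{k+1}-b_k,b_l\rangle\le\frac12\|b_k-b_l\|^2$. Hence the last sum in (iv) is at most $10\sum_kk^{-2}$. $\square$

## 3. Main results

Throughout this section $0<\varepsilon<1$ and $\eta=\varepsilon/1000$. We write $t_+=\max\{t,0\}$ and use the following objects.

(1) For $\nu\in S$ put

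$$N(\nu)=\|\Phi(\nu)\|,\qquad m(\nu)=\sum_k\nu_k,\qquad\xi_l(\nu)=\sum_{k\le l}\nu_k.$$

We call $\nu_k$ the mass at level $k$. The $\gamma_k$ are nonnegative, so Lemma 2.5(i) gives

$$\nu_k\le N(\nu)\le2m(\nu).\tag{3.1}$$

(2) $Z$ is the simplex $S$ over the index set $\{1,2,\dots\}^2$. For $z\in Z$ with rows $z_k=(z_{k,b})_{b\ge1}$, define the *speeds*

$$\lambda_k=\lambda_k(z)=\eta4^{-k}\Big[(2^{-k}-\|z_k\|)_++\sum_b2^{-b}z_{k,b}\Big].$$

The bracket lies in $(0,1]$ and is $2$-Lipschitz in $z$. Taking $z_k=2^{-k}e_{b_k}$, we can realize any sequence of the form

$$\lambda_k=\eta8^{-k}2^{-b_k},\qquad b_k\in\{1,2,\dots\}.\tag{3.2}$$

(3) For $0\le q\le1$ define the linear map $L_q$, which sends $S$ into $S$, by

$$(L_q\nu)_k=(1-\lambda_k)\nu_k+q\lambda_{k-1}\nu_{k-1},$$

omitting the last term when $k=1$. Put $G=(N(L_1\nu)-N(\nu))_+$. Since

$$\Phi(L_q\nu)-\Phi(\nu)=\sum_k\lambda_k\nu_k(q\gamma_{k+1}-\gamma_k),\tag{3.3}$$

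we have $G\le4\eta N\le N$.

(4) The domain is

$$D=\{(h,\eta\Phi(\nu),z):0\le h\le1,\ \nu\in S,\ z\in Z\}\subset\mathbb R\oplus\ell^2\oplus\ell^2.$$

By Lemma 2.5(ii), a point of $D$ determines $\nu$, and does so affinely. With $N=N(\nu)$, let

$$\theta=\min\{1,(8h/N-1)_+\}\quad(\theta=1\text{ if }N=0),\qquad q=\frac{1+9\theta}{10},$$

and define

$$T_0(h,\eta\Phi(\nu),z)=\big(h-24\eta^2\theta G-\eta^2(h-20N)_+,\ \eta\Phi(L_q\nu),\ z\big).\tag{3.4}$$

Thus $T_0$ moves mass to higher levels, at speeds stored in the coordinate $z$. To approach a fixed point, an algorithm has to lower the height $h$. This requires many combinations of masses from separated levels. Lemma 2.3 will provide speeds for which a prescribed scheme gives such combinations very little weight.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space, and suppose that $C$ is not locally compact. There is a $(1+\varepsilon)$-Lipschitz quasinonexpansive mapping $T:C\to C$ with the following property. For every prescribed scheme there is $u\in C$ such that every sequence $\{x_n\}$ generated from $u$ has a weak cluster point $x^*$ with*

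$$d(x^*,Fix(T))\ge(1-\varepsilon)\,d(u,Fix(T))>0.\tag{3.5}$$

*In particular, $\{x_n\}$ does not converge weakly to a fixed point. If $T$ is allowed to depend on the scheme, it can be chosen to have exactly one fixed point.*

*Proof.* **(I)** We first show that $T_0$ is a quasinonexpansive self-mapping of the closed convex set $D$.

Convexity is clear. Suppose that $\Phi(\nu^n)$ converges, with $\nu^n\in S$. By Lemma 2.5(ii), $\nu^n$ converges coordinatewise to some $\nu\in S$. Since $\{\gamma_k\}$ is weakly null, $\Phi(\nu^n)\rightharpoonup\Phi(\nu)$. Hence $D$ is closed.

Let $h'$ be the first coordinate in (3.4). If $\theta>0$, then $N\le8h$. Thus $24\eta^2\theta G\le192\eta^2h\le h/2$, and $0\le h'\le h$. It follows that $T_0(D)\subset D$.

Put $p_k=\langle\Phi(\nu),\gamma_k\rangle$. Then $p_k\ge\nu_k$ and $p_{k+1}\le5p_k$. By (3.3) and the Cauchy–Schwarz inequality,

$$N(L_{1/10}\nu)^2-N^2\le-\sum_k\lambda_k\nu_kp_k+16\Big(\sum_k\lambda_k\nu_k\Big)^2\le(16\eta-1)\sum_k\lambda_k\nu_k^2\le0.$$

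As $L_q=\theta L_1+(1-\theta)L_{1/10}$, we get $N(L_q\nu)\le N+\theta G$. Consequently,

$$\eta^2\big(N(L_q\nu)^2-N^2\big)\le3\eta^2N\theta G\le24\eta^2h\theta G\le h(h-h')\le h^2-h'^2.$$

So $T_0$ does not increase $h^2+\eta^2N^2$, and it leaves $z$ unchanged.

If $\nu\ne0$, then $L_q$ strictly decreases the first nonzero entry of $\nu$. If $\nu=0$, then $h'=(1-\eta^2)h$. Therefore

$$Fix(T_0)=\{0\}\times\{0\}\times Z,$$

and $T_0$ is quasinonexpansive.

**(II)** Next we bound the Lipschitz constant and pass from $D$ to $C$.

For $x,\tilde x\in D$ let

$$\sigma=|h-\tilde h|+\|\Phi(\nu)-\Phi(\tilde\nu)\|+\|z-\tilde z\|\le\frac3\eta\|x-\tilde x\|.$$

We first compute Lipschitz constants with respect to $\sigma$. By Lemma 2.5(ii),

$$\sum_k|\lambda_k\nu_k-\tilde\lambda_k\tilde\nu_k|\le\sum_kk\lambda_k\|\Phi(\nu)-\Phi(\tilde\nu)\|+\sum_k|\lambda_k-\tilde\lambda_k|\le\eta\sigma.$$

Hence any sum $U=\sum_k\lambda_k\nu_kv_k$ with fixed vectors $\|v_k\|\le4$ is $4\eta$-Lipschitz, and $\|U\|\le4\eta N$. In particular, $G$ is $3$-Lipschitz.

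Since $\theta N=\min\{N,(8h-N)_+\}$, we have

$$|\theta-\tilde\theta|N\le|\theta N-\tilde\theta\tilde N|+|N-\tilde N|\le8|h-\tilde h|+2|N-\tilde N|\le8\sigma.$$

Thus $\theta U$ is $36\eta$-Lipschitz and $\theta G$ is $11$-Lipschitz.

The vector (3.3) has the form $U_1+\theta U_2$. So $T_0-I$ has Lipschitz constant at most $(24\cdot11+20+40)\eta^2=324\eta^2$ with respect to $\sigma$, and at most $972\eta\le\varepsilon$ with respect to the norm.

Points of $D$ have nonnegative coordinates with sum at most $3$. By Lemma 2.4, after rescaling we may regard $D$ as a subset of $C$. Let $T=T_0\circ P_D$, where $P_D$ is the metric projection. By Lemma 2.1, $T$ is $(1+\varepsilon)$-Lipschitz and quasinonexpansive, with $Fix(T)=Fix(T_0)$. For $u\in D$, all points in (2.3) lie in $D$.

**(III)** Now we estimate the effect of one application of $T$ on the concave function

$$\Psi(x)=\min\{h,m(\nu)\},\qquad x\in D.$$

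Assume that $\lambda_{k+1}\le\lambda_k/2$ for all $k$, and fix $j\ge4$. With the convention $0/0=0$, put

$$Q(\nu)=\sum_{l=3}^{j-1}(l+1)\frac{\xi_{l-2}\,\nu_l}{\xi_{l+1}},\qquad\tau(\nu)=\sum_{l>j}\nu_l,$$

$$\beta_k=c_{kj}+\sum_{l:\,|l-k|\le1}c_{kl}+8\cdot2^{-k}.$$

By Lemma 2.5(iv), $\sum_k\beta_k\le208$. We claim that

$$\Psi(x)-\Psi(Tx)\le24\eta^2\sum_k\beta_k\lambda_k\nu_k+3\big(Q(\nu)+\tau(\nu)+\lambda_j\big).\tag{3.6}$$

We may assume $\nu\ne0$. By (3.1), $\xi_{l+1}\le(l+1)N$, and so

$$R:=\sum_{k+2\le l<j}\nu_k\nu_l\le NQ.\tag{3.7}$$

Also, by the Cauchy–Schwarz inequality,

$$\Big(\sum_k\lambda_k\nu_k\Big)^2\le\sum_k2^k\lambda_k^2\nu_k^2\le N\sum_k2^{-k}\lambda_k\nu_k.$$

Therefore (3.3) yields

$$G\le\frac{(N(L_1\nu)^2-N^2)_+}{2N}\le\frac1N\sum_{k,l}\lambda_k\nu_k\nu_lc_{kl}+8\sum_k2^{-k}\lambda_k\nu_k.$$

We cover the terms of the double sum, including the factor $1/N$, by four groups.

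- If $|k-l|\le1$ or $l=j$, use $\nu_l\le N$. These terms give the first two parts of $\beta_k$.
- The terms with $l>j$ contribute at most $4\tau$, since $\nu_k\le N$.
- The terms with $k\ge j$ contribute at most $4\sum_{k\ge j}\lambda_k\le8\lambda_j$.
- The terms with $k,l<j$ and $|k-l|\ge2$ contribute at most $8R/N\le8Q$.

Hence

$$G\le\sum_k\beta_k\lambda_k\nu_k+8(Q+\tau+\lambda_j).\tag{3.8}$$

We always have $m(L_q\nu)\ge\Psi(x)$. Indeed, if $\theta=1$, the mass is preserved. If $\theta<1$, then $h<N/4\le m/2\le m(L_q\nu)$.

Suppose first that $m\le20N$. Then

$$h'\ge\min\{h,20N\}-24\eta^2G\ge\Psi(x)-24\eta^2G,$$

and (3.6) follows from (3.8).

Suppose now that $m>20N$. It suffices to prove $m\le Q+2\tau$, because $\Psi(x)-\Psi(Tx)\le m$. This is clear if $\tau\ge m/2$. Otherwise $m_0=\xi_{j-1}$ satisfies $m_0\ge m/2-N\ge9m/20\ge9N$. Expanding $m_0^2$ and using (3.7),

$$9Nm_0\le m_0^2\le3Nm_0+2R\le3Nm_0+2NQ.$$

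So $Q\ge3m_0\ge m$. This proves (3.6).

**(IV)** Next we sum (3.6) over a system.

Put

$$\kappa_l=\prod_{k<l}\frac{\lambda_k}{\lambda_k-\lambda_l},$$

and assume in addition that $\kappa_l\le2$ for all $l$. Take $u=(1,\eta\gamma_1,z)$, so that $\Psi(u)=1$. Let $x$ and $y_i$ satisfy (2.3). Since $I-A$ is invertible, all these points have last coordinate $z$.

Let $\nu^i$ be the mass vector of $y_i$, and let $\ell_i$ be the right side of (3.6) at $y_i$. By concavity, the numbers $\varphi_i=1-\Psi(Ty_i)$ satisfy $\varphi\le\ell+A\varphi$. Hence

$$1-\Psi(x)\le a\varphi\le a(I-A)^{-1}\ell=\sum_iw_i\ell_i.\tag{3.9}$$

We compare $\nu^i$ with $\bar\nu^i=\sum_s\pi_i(s)L_1^se_1$. By (2.3),

$$\nu^i=r_ie_1+\sum_{i'}A_{ii'}L_{q_{i'}}\nu^{i'}\quad\text{for some }q_{i'}\in[1/10,1].$$

Entrywise, $0\le L_{1/10}\le L_{q_{i'}}\le L_1$, and $(L_{1/10}^se_1)_k=10^{1-k}(L_1^se_1)_k$. Iterating the equation and using $A^s\to0$, we obtain

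$$10^{1-k}\bar\nu^i_k\le\nu^i_k\le\bar\nu^i_k.\tag{3.10}$$

The identity $\xi_k(L_1\nu)=\xi_k(\nu)-\lambda_k\nu_k$ gives

$$\sum_s\lambda_k(L_1^se_1)_k\le1,\qquad\tau(L_1^se_1)\le s\lambda_j.$$

Together with (2.4) and (3.10), this shows that

$$\sum_iw_i\lambda_k\nu_k^i\le1\ \text{ for all }k,\qquad\sum_iw_i\big(\tau(\nu^i)+\lambda_j\big)\le\lambda_jM,\tag{3.11}$$

where $M=\sum_iw_i\sum_s(1+s)\pi_i(s)<\infty$ depends only on the system.

It remains to bound $Q$. Fix $l$, and define a row vector $v$ by

$$v_k=0\ \ (k>l),\qquad v_l=1,\qquad v_k=\frac{\lambda_k}{\lambda_k-\lambda_l}v_{k+1}\ \ (k<l).$$

Then $vL_1=(1-\lambda_l)v$ and $1\le v_k\le v_1=\kappa_l$ for $k\le l$. Thus $v\bar\nu^i=\kappa_lf_i(\lambda_l)$, and

$$f_i(\lambda_l)\le\xi_l(\bar\nu^i)\le\kappa_lf_i(\lambda_l).$$

In particular, $\bar\nu_l^i\le\kappa_lf_i(\lambda_l)-f_i(\lambda_{l-1})$. With (3.10) and $f_i(\lambda_l)\le f_i(\lambda_{l+1})$, this gives, for $l\ge3$,

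$$\frac{\xi_{l-2}(\nu^i)\,\nu_l^i}{\xi_{l+1}(\nu^i)}\le2\cdot10^lf_i(\lambda_{l-2})\left[\frac{f_i(\lambda_l)-f_i(\lambda_{l-1})}{f_i(\lambda_{l+1})}+\kappa_l-1\right].$$

Insert this and (3.11) into (3.9), and use (2.4). The height $h(x)$ of any output satisfies

$$\begin{aligned}1-h(x)\le{}&4992\eta^2+3\lambda_jM\\&+6\sum_{l=3}^{j-1}(l+1)10^l\Big[E(\lambda_{l-2},\lambda_{l-1},\lambda_l,\lambda_{l+1})+\frac{\kappa_l-1}{\lambda_{l-2}}\Big].\end{aligned}\tag{3.12}$$

**(V)** Finally we choose the starting point for a given scheme.

Put $\delta_l=\eta^2/((l+1)20^l)$, and let $M_n$ be the number $M$ of the $n$-th system. We choose speeds of the form (3.2) and indices $n_4<n_5<\cdots$ recursively.

Choose $\lambda_1$ arbitrarily. Given $\lambda_1,\dots,\lambda_{j-1}$, consider the conditions

(a) $\lambda_j\le\lambda_{j-1}/2$ and $\kappa_j-1\le\delta_j\lambda_{j-1}$;

(b) $\lambda_j\le t^*(\lambda_{j-1},\delta_{j+1})$, with $t^*$ from Lemma 2.3;

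(c) $\lim_{\mathcal U}E_n(\lambda_{j-3},\lambda_{j-2},\lambda_{j-1},\lambda_j)<\delta_{j-1}$, if $j\ge4$.

All three hold for every sufficiently small $\lambda_j$. For (c), this follows from Lemma 2.3 and condition (b) at stage $j-2$. Take such a value of $\lambda_j$.

If $j\ge4$, this value is provisional. By (c) at stages $4,\dots,j$, there is an index $n_j$, larger than those already chosen, with

$$E_{n_j}(\lambda_{l-2},\lambda_{l-1},\lambda_l,\lambda_{l+1})<\delta_l\qquad(3\le l<j).\tag{3.13}$$

Now decrease $\lambda_j$ until also $\lambda_jM_{n_j}\le\eta^2$. This preserves (a)–(c) and (3.13), because $E_n$ does not increase when its last argument decreases.

Let $z\in Z$ realize the resulting speeds, and put $u=(1,\eta\gamma_1,z)$. By (a), the assumptions of (III) and (IV) hold. Then (3.12) gives, for all $j\ge4$,

$$1-h(x_{n_j})\le4992\eta^2+3\eta^2+12\eta^2\sum_{l\ge3}2^{-l}\le5000\eta^2.$$

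The set $D$ is weakly compact, so $\{x_{n_j}\}$ has a weak cluster point $x^*$. Since $h$ is a continuous linear functional,

$$d(x^*,Fix(T))\ge h(x^*)\ge1-5000\eta^2.$$

As $1\le d(u,Fix(T))\le1+\eta^2$, we obtain (3.5).

For the last assertion, replace $D$ in the definition of $T$ by its slice with last coordinate $z$. This slice is closed, convex and invariant, and it contains exactly one fixed point. $\square$

**Theorem 3.2.** *For a nonempty closed convex subset $C$ of a real Hilbert space, the following are equivalent.*

(i) *$C$ is locally compact.*

(ii) *The iteration $x_{n+1}=(1-\frac1{n+1})x_n+\frac1{n+1}Tx_n$ converges strongly to a fixed point for every continuous demicontractive $T:C\to C$ and every starting point.*

(iii) *For every Lipschitz quasinonexpansive $T:C\to C$ there is a prescribed scheme, possibly depending on $T$, that generates from every starting point a sequence converging weakly to a fixed point.*

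*Proof.* Clearly (ii) implies (iii), and Theorem 3.1 shows that (iii) implies (i).

The remaining implication is the classical argument (cf. [9]). Under (i), bounded closed subsets of $C$ are compact. By (2.2), for every $p\in Fix(T)$ the distances $d(x_n,p)$ are eventually nonincreasing, and $\sum_nd^2(x_n,Tx_n)/(n+1)<\infty$. So some convergent subsequence has $d(x_n,Tx_n)\to0$. Its limit is a fixed point by continuity, and then the whole sequence converges to it. $\square$

**Theorem 3.3.** *Let $T$ be the mapping of Theorem 3.1. Suppose that the systems of a scheme are random, with any joint distribution not depending on the starting point. Then there is a deterministic $u\in C$ such that, with probability at least $1-\varepsilon$, every sequence generated from $u$ has a weak cluster point satisfying (3.5).*

*Proof.* The bounds and monotonicity properties used in Lemma 2.3 survive taking expectations. So that lemma holds for $\mathbb EE_n$. Carry out step (V) with $\mathbb EE_n$ in place of $E_n$, decreasing $\lambda_j$ until $\lambda_jM_{n_j}\le\eta^2$ has probability at least $1-\eta$.

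For the system $n_j$, the second line of (3.12) is nonnegative and has expectation at most $3\eta^2$. It therefore exceeds $3\eta$ with probability at most $\eta$. Thus, for each $j$, the right side of (3.12) is at most $5000\eta^2+3\eta\le8\eta$ with probability at least $1-2\eta$.

By Fatou's lemma, this happens for infinitely many $j$ with probability at least $1-2\eta$. Since $1-8\eta\ge(1-\varepsilon)(1+\eta^2)$, we conclude as in (V). $\square$

**Corollary 3.4.** *Suppose that a Hadamard space $X$ contains an isometric copy of a set $C$ as in Theorem 3.1. Then there is a $(1+\varepsilon)$-Lipschitz quasinonexpansive $T:X\to X$ with the following property. Every algorithm that obtains each iterate from the starting point by finitely many uses of $T$ and of $\oplus$ with prescribed weights fails, from some starting point, to $\Delta$-converge to a fixed point.*

*Proof.* The copy of $C$ is closed and convex in $X$. Compose the mapping of Theorem 3.1 with the projection onto it. From a starting point in $C$, the algorithm stays in $C$ and is a prescribed scheme. By Lemma 2.1, asymptotic centers of bounded sequences in $C$ lie in $C$. Hence $\Delta$-convergence of the iterates in $X$ is weak convergence in $C$. $\square$

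Take $g_j=0$ in (1.2), and let all the demicontractive mappings equal $T$. It follows that demiclosedness in [15, Theorem 3.1] cannot be replaced by Lipschitz continuity. This remains so for any prescribed parameters and any additional averaging steps of this kind.

**Remark 3.5.** Theorem 3.1 also covers the inertial iteration

$$y_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nT'y_n,\qquad x_0=x_1=u,$$

with prescribed $0\le\vartheta_n\le\vartheta<1$ and $\alpha_n\in[0,1]$.

Choose $c\ge1$ large and then $\omega\in(0,1)$ small, so that $(1+c)(1-\omega)(1-\vartheta/c)\ge c$. Let $T'=(1-\omega)I+\omega T$. This mapping is $(1+\varepsilon)$-Lipschitz and quasinonexpansive, with the same fixed points as $T$.

Put $\hat x_n=x_n+c(x_n-x_{n-1})$. Then $y_n=(1-\vartheta_n/c)x_n+(\vartheta_n/c)\hat x_n$. By the choice of $c$ and $\omega$, both $x_{n+1}$ and $\hat x_{n+1}=(1+c)x_{n+1}-cx_n$ are prescribed convex combinations of $x_n$, $\hat x_n$ and $Ty_n$. So the iteration for $T'$ is a prescribed scheme for $T$, and it fails from some $u$.

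## 4. A strong convergence theorem in Hadamard spaces

We now show that the same operations succeed when the weights are computed from the iterates. Let $C$, $g_j$, $T_i$ and $\Gamma$ be as in (1.1), with each $T_i$ continuous and $\rho$-demicontractive.

Let $W_0,W_1,\dots$ run cyclically through the resolvents $J_j$ and the mappings $x\mapsto\frac{1+\rho}2x\oplus\frac{1-\rho}2T_ix$. These mappings are continuous, and their common fixed point set is $\Gamma$. By Lemma 2.1 and (2.2),

$$d^2(W_nx,p)\le d^2(x,p)-d^2(x,W_nx),\qquad p\in\Gamma.\tag{4.1}$$

Start with $x_0=u\in C$ and $v_0=0$. At step $n$, choose $i_n\in\{0,\dots,n\}$ and $t_n\in[0,1]$ maximizing

$$\sigma_n(i,t)=(1-t)v_n+tv_i+t(1-t)d^2(x_n,x_i),$$

and put

$$\begin{cases}y_n=(1-t_n)x_n\oplus t_nx_{i_n},\\ x_{n+1}=W_ny_n,\\ v_{n+1}=\sigma_n(i_n,t_n)+d^2(y_n,x_{n+1}).\end{cases}\tag{4.2}$$

Retaining all past information to force a Cauchy sequence is the idea of [3, 14]. Optimally averaging two quadratic bounds is borrowed from geometric descent [4, 7].

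**Theorem 4.1.** *Under these assumptions, if $\Gamma\ne\emptyset$, the sequence $\{x_n\}$ in (4.2) converges strongly to the point of $\Gamma$ nearest to $u$.*

*Proof.* By induction, (2.1) and (4.1) give

$$d^2(x_n,p)+v_n\le d^2(u,p),\qquad p\in\Gamma.\tag{4.3}$$

Comparison with $t=0$ shows that $v_{n+1}\ge v_n+d^2(y_n,x_{n+1})$. So $v_n$ increases to a finite limit $V$, and $d(y_n,W_ny_n)\to0$.

Comparison with $t=1/2$ gives $d^2(x_n,x_i)\le4(V-v_i)$ for $i\le n$. Hence $\{x_n\}$ and $\{y_n\}$ converge to a common limit $x^*$. By continuity, $x^*\in\Gamma$.

Finally, let $n\to\infty$ in $\sigma_n(0,t)\le V$. This gives $(1-t)d^2(x^*,u)\le V$ for $0<t\le1$, and so $d^2(x^*,u)\le V$. By (4.3),

$$d^2(x^*,p)+d^2(u,x^*)\le d^2(u,p)\quad\text{for all }p\in\Gamma.$$

Thus $x^*$ is the unique point of $\Gamma$ nearest to $u$. $\square$

**Remark 4.2.** Apply Theorem 4.1 to the mapping of Theorem 3.1, and record the weights used from a given starting point. This produces a prescribed scheme that converges strongly from that point. So for this mapping every starting point has a successful scheme, although no scheme succeeds from all starting points. The order of the quantifiers in Theorem 3.1 therefore cannot be improved.

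## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[3] H.H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[4] S. Bubeck, Y.T. Lee and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187.

[5] C.E. Chidume and S.A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc., **129** (2001), 2359-2363.

[6] P.L. Combettes and L.E. Glaudin, *Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, arXiv:1704.03563.

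[7] D. Drusvyatskiy, M. Fazel and S. Roy, *An optimal first order method based on optimal quadratic averaging*, SIAM J. Optim., **28** (2018), 251-271.

[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81-86.

[9] T.L. Hicks and J.D. Kubicek, *On the Mann iteration process in a Hilbert space*, J. Math. Anal. Appl., **59** (1977), 498-504.

[10] Y. Kimura, *An iterative scheme for two mappings defined on a complete geodesic space*, RIMS Kôkyûroku, No. 1963.

[11] P.K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., **93** (1985), 633-639.

[12] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4** (1953), 506-510.

[13] Ş. Măruşter, *The solution by iteration of nonlinear equations in Hilbert spaces*, Proc. Amer. Math. Soc., **63** (1977), 69-73.

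[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276-286.

[15] J. Tang, J. Zhu, S.S. Chang, M. Liu and X. Li, *A new modified proximal point algorithm for a finite family of minimization problem and fixed point for a finite family of demicontractive mappings in Hadamard spaces*, Nonlinear Funct. Anal. Appl., **25**(3) (2020), 563-577.

[16] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486-491.
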